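\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{hyperref}
\usepackage[toc,page,titletoc]{appendix}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\hVar}{\widehat{\mathrm{Var}}}
\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords}} #1}}

\title{Variance of entropy from its bias: a short proof of the third-order approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shannon entropy of a finite distribution is usually estimated from the frequencies observed in $n$ independent trials. Shternshis and Mazzarisi expanded the variance of this estimator with an error $O(n^{-4})$, using binomial and mixed multinomial moments up to the sixth order. We give a short, self-contained proof of their theorem. An application of the binomial theorem expresses the variance through derivatives of the mean. Only three derivatives contribute, and all three are read from the classical two-term formula for the bias. The only mixed moment needed is the covariance of two indicators in a single trial. The proof includes the bound on the remainder. We also deduce their second theorem, which gives an estimator of the variance with a bias $O(n^{-4})$.
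\end{abstract}
\keywords{Entropy estimation, variance expansion, multinomial distribution, Bernstein polynomials}

\section{Introduction}
The Shannon entropy measures how unpredictable a source is. It serves, for instance, as an index of diversity in ecology \cite{Hutcheson70} and of market efficiency in finance \cite{SM}. In both settings one asks whether two estimated entropies differ by more than chance allows. The answer depends on the variance of the estimator $\hat H$ computed from empirical frequencies.

For $n$ independent trials with probabilities $p_j$ and entropy $H$, the leading term of this variance is due to Basharin \cite{Basharin}:
\begin{equation*}
\frac1n\Big(\sum_j p_j\ln^2p_j-H^2\Big).
\end{equation*}
It vanishes at the uniform distribution, so the following terms matter in tests of randomness. Harris \cite{Harris} gave an approximation with an error $O(n^{-3})$. Shternshis and Mazzarisi \cite{SM} reached $O(n^{-4})$ and constructed an estimator of the variance whose bias is of the same order. Series for the moments of $\hat H$ were also studied by Bowman, Hutcheson, Odum and Shenton \cite{Hutcheson70,Bowman,Hutcheson74}.\footnote{As we recall it, the term of order $n^{-3}$ is already displayed in \cite{Hutcheson70}. We were unable to consult the texts of \cite{Hutcheson70,Bowman,Hutcheson74}. We claim no novelty for the formula itself.} In other directions, Merhav and Sason \cite{Merhav} expressed the variance through double integrals, and Mesner \cite{Mesner} found the leading term for a related estimator on countable alphabets.

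The goal of the present note is a simpler proof of the expansion with error $O(n^{-4})$. The proof in \cite{SM} computes $E(\hat H^2)$ and $E(\hat H)^2$ separately. It uses a recursion for multinomial moments, Taylor series of $x\ln x$, $x^2\ln^2x$ and $xy\ln x\ln y$, and a table of thirteen central moments, eight of them mixed. Many of the resulting terms cancel at the end.

Here, we obtain the variance by differentiating the mean. The $k$-th derivatives of the mean contribute a term $O(n^{-k})$ to the variance, so three derivatives suffice. Moreover, the first-order bias of each summand $-\hat p_j\ln\hat p_j$ of $\hat H$ is $-(1-p_j)/(2n)$. This is affine in $p_j$ and drops out. The second-order bias enters only once, and the third-order bias is never computed. The recursion, the series for products and the table of mixed moments are all unnecessary.

The tools are classical, and we prove each of them in a few lines. The covariance identity (Proposition~\ref{prop:cov}) is a form of the Aitken--Gonin expansion of the bivariate binomial distribution \cite{Aitken} and an instance of Hoeffding's decomposition \cite{Hoeffding}. For the variance of a function of one binomial variable, see \cite[Example 4.2]{Afendras}. We prove it by the generating function calculation commonly used for Krawtchouk polynomials, see, e.g., \cite{Feinsilver}. The expansion of the mean (Proposition~\ref{prop:mean}) goes back to Voronovskaya and Bernstein \cite{Bernstein}. The resulting bias of $\hat H$ is well known \cite{Miller,Harris}, and it is studied through Bernstein polynomials in \cite{Paninski,Jiao}. Our contribution is to combine these tools so that the variance follows from the bias.

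\subsubsection*{Structure of the paper}
Section~\ref{sec:method} fixes the notation and states the two theorems. Section~\ref{sec:conclusions} discusses the origin of each term. Appendix~\ref{app:props} proves three propositions, and Appendices~\ref{app:thm1} and~\ref{app:thm2} prove the theorems. No result of the cited papers is assumed.

\section{Methodology}
\label{sec:method}
We first define the estimator of entropy. We then state the approximation of its variance and the estimation of that variance from a sample.

\subsection{Shannon entropy}
Consider $n$ independent trials. Each trial produces one of $M$ events, with positive probabilities $p_0,\dots,p_{M-1}$. The counts $f_0,\dots,f_{M-1}$ of the events are multinomial, and we write $\hat p_j=f_j/n$.

\begin{definition}
Put $h(x)=-x\ln x$, with $h(0)=0$. The entropy and its estimator are
\begin{equation*}
H=\sum_j h(p_j),\qquad \hat H=\sum_j h(\hat p_j).
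\end{equation*}
\end{definition}

As in \cite{SM}, the distribution is fixed while $n\to\infty$, so the constants in $O(\cdot)$ may depend on it. We use the abbreviations
\begin{equation}
\label{eq:notation}
\begin{aligned}
V&=\sum_jp_j\ln^2p_j-H^2, &\qquad S&=\sum_j\frac1{p_j},\\
R&=HS+\sum_j\frac{\ln p_j}{p_j}, & K&=MH+\sum_j\ln p_j.
\end{aligned}
\end{equation}

\subsection{Variance of the entropy's estimator}
The main result is Theorem 1 of \cite{SM}.

\begin{theorem}[Approximation of variance]
\label{thm:1}
For any positive probabilities $p_0,\dots,p_{M-1}$ with sum $1$,
\begin{equation}
\label{eq:thm1}
\begin{split}
\Var(\hat H)={}&\frac1n\Big[\sum_jp_j\ln^2p_j-H^2\Big]+\frac{M-1}{2n^2}\\
&+\frac1{6n^3}\Big[(1-H)\sum_j\frac1{p_j}-\sum_j\frac{\ln p_j}{p_j}-1\Big]+O(n^{-4}).
\end{split}
\end{equation}
\end{theorem}

In the notation of Eq.~\ref{eq:notation}, the two brackets are $V$ and $S-R-1$. We prove the theorem in Appendix~\ref{app:thm1}.

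The next statement is Theorem 2 of \cite{SM}. Let $\Omega$ be the set of samples in which every $f_j$ is positive. On $\Omega$, define $\hat V,\hat S,\hat R,\hat K$ by putting $\hat p_j$ and $\hat H$ in place of $p_j$ and $H$ in Eq.~\ref{eq:notation}.

\begin{theorem}[Estimation of variance]
\label{thm:2}
The statistic
\begin{equation}
\label{eq:thm2}
\begin{split}
\hVar={}&\frac{\hat V}{n}+\frac1{n^2}\Big[\hat V-\hat K-\frac{M-1}{2}\Big]\\
&+\frac1{n^3}\Big[\hat V-\hat K-\frac{\hat R}{3}-\frac{\hat S}{12}-\frac{M^2}{4}-\frac M2+\frac56\Big]
\end{split}
\end{equation}
satisfies $E(\hVar\mid\Omega)=\Var(\hat H)+O(n^{-4})$.
\end{theorem}

Appendix~\ref{app:thm2} deduces this from Theorem~\ref{thm:1}. The deduction is the substitution made in \cite{SM}, with the remainders justified.

\begin{remark}
It does not matter how samples with missing events are treated. The proof shows that Theorem~\ref{thm:2} also holds with $\Var(\hat H\mid\Omega)$ in place of $\Var(\hat H)$. It holds for the unconditional mean of $\hVar$ as well, if the summands with $f_j=0$ are omitted.
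\end{remark}

\section{Conclusions and discussion}
\label{sec:conclusions}
We have derived the third-order approximation of the variance from the second-order approximation of the mean. The proof delivers Eq.~\ref{eq:thm1} in the form
\begin{equation}
\label{eq:three}
\Var(\hat H)=\frac1n\Big(V-\frac{R}{6n^2}\Big)+\frac{M-1}{2n(n-1)}+\frac{S-3M+2}{6n(n-1)(n-2)}+O(n^{-4}).
\end{equation}
The three terms come from the first, second and third derivatives of the mean. The quantities $V$, $M-1$ and $S-3M+2$ are produced by $h'$, $h''$ and $h'''$. At this accuracy, the bias is responsible only for the term containing $R$.

The argument never divides by $V$, so it covers the uniform distribution, which is the case of interest in tests of market efficiency. All its sums are finite. This matters because the Taylor series of $h$ at $p_j$ diverges for $x>2p_j$. When $p_j<1/2$, the frequency $\hat p_j$ falls in that range with positive probability, so a proof through infinite series needs a separate truncation argument.

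\begin{appendices}
\section{List of propositions}
\label{app:props}
Write $(n)_k=n(n-1)\cdots(n-k+1)$ and $\|Z\|=(EZ^2)^{1/2}$. The Bernstein polynomial of a function $u$ is
\begin{equation*}
B_nu(x)=\sum_{m=0}^n\binom nm x^m(1-x)^{n-m}\,u(m/n),
\end{equation*}
so that $Eu(\hat p_j)=B_nu(p_j)$. In a single trial, the indicators of the events $i$ and $j$ have the covariance
\begin{equation*}
c_{ij}=p_i\delta_{ij}-p_ip_j,
\end{equation*}
where $\delta_{ij}$ is the Kronecker delta.

\begin{proposition}
\label{prop:cov}
For any real functions $u,v$ and any indices $i,j$, equal or not,
\begin{equation*}
\Cov\big(u(\hat p_i),v(\hat p_j)\big)=\sum_{k=1}^n\frac{c_{ij}^k}{k!\,(n)_k}\,(B_nu)^{(k)}(p_i)\,(B_nv)^{(k)}(p_j).
\end{equation*}
\end{proposition}
Proof: Both sides are bilinear in $u,v$ and depend only on their values on the grid $\{0,1/n,\dots,1\}$. By the Vandermonde determinant, exponentials span all functions on this grid. We may therefore take $u(m/n)=(1+s)^m$ and $v(m/n)=(1+t)^m$ with $s,t>0$. Since the trials are independent,
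\begin{equation*}
\begin{split}
E\big[u(\hat p_i)v(\hat p_j)\big]&=\big[(1+sp_i)(1+tp_j)+st\,c_{ij}\big]^n\\
&=\sum_{k=0}^n\frac{(n)_k}{k!}\,c_{ij}^k\;s^k(1+sp_i)^{n-k}\;t^k(1+tp_j)^{n-k}.
\end{split}
\end{equation*}
The $k$-th derivative of $B_nu(x)=(1+sx)^n$ is $(n)_ks^k(1+sx)^{n-k}$, and likewise for $v$. Hence the term $k=0$ is the product of the means, and the other terms form the stated sum.

\begin{proposition}
\label{prop:mean}
Let $\mu_m(x)=E(f/n-x)^m$, where $f$ is binomial with parameters $n$ and $x$. Then $\mu_m(x)=O(n^{-\lceil m/2\rceil})$. Moreover, for every polynomial $g$ there is a polynomial $r_g$ in two variables, not depending on $n$, such that
\begin{equation}
\label{eq:mean}
B_ng(x)=T_ng(x)+n^{-3}\,r_g(x,1/n),
\end{equation}
where
\begin{equation*}
T_ng=g+\frac{x(1-x)}{2n}\,g''+\frac{x(1-x)(1-2x)}{6n^2}\,g'''+\frac{x^2(1-x)^2}{8n^2}\,g^{(4)}.
\end{equation*}
\end{proposition}
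Proof: Expand $\mu_m=n^{-m}E(Y_1+\dots+Y_n)^m$, where the $Y_a$ are independent centered Bernoulli variables. A product in which some index occurs exactly once has mean zero. Group the other products by their pattern of equal indices. A pattern with $l$ distinct indices has $l\le m/2$, occurs $(n)_l$ times, and has a mean that is a polynomial in $x$. So $\mu_m$ is a polynomial in $x$ and $1/n$ divisible by $(1/n)^{\lceil m/2\rceil}$. In particular, $\mu_1=0$ and, modulo $(1/n)^3$,
\begin{equation*}
\mu_2=\frac{x(1-x)}{n},\qquad \mu_3=\frac{x(1-x)(1-2x)}{n^2},\qquad \mu_4\equiv\frac{3x^2(1-x)^2}{n^2},
\end{equation*}
while $\mu_m\equiv0$ for $m\ge5$. Substitute these in the finite Taylor sum $B_ng(x)=\sum_m g^{(m)}(x)\mu_m(x)/m!$.

\medskip
The last proposition lets us replace a function by a polynomial. Theorem~\ref{thm:1} needs it only for the bounded function $h$. The growth condition admits the functions $\ln x$, $1/x$ and $(\ln x)/x$ that occur in Theorem~\ref{thm:2}.

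\begin{proposition}
\label{prop:poly}
Let $u$ be a real function on $[0,1]$ that is smooth on $(0,1]$ and satisfies $\max_{0\le m\le n}|u(m/n)|=O(n^2)$. Let $g$ be its Taylor polynomial of order $7$ at $p_j$. Then
\begin{equation*}
\|u(\hat p_j)-g(\hat p_j)\|=O(n^{-4}).
\end{equation*}
\end{proposition}
Proof: There is a constant $C$, independent of $n$, such that at every grid point $x$
\begin{equation*}
|u(x)-g(x)|\le C(x-p_j)^8+Cn^2(x-p_j)^{12}.
\end{equation*}
This follows from Taylor's theorem for $x\ge p_j/2$ and from the growth condition for $x<p_j/2$. The norm is therefore at most $C\mu_{16}(p_j)^{1/2}+Cn^2\mu_{24}(p_j)^{1/2}$, which is $O(n^{-4})$ by Proposition~\ref{prop:mean}.

\section{Proof of Theorem 1}
\label{app:thm1}
Let $g_j$ be the Taylor polynomial of order $7$ of $h$ at $p_j$, and put $G=\sum_jg_j(\hat p_j)$. By Proposition~\ref{prop:poly}, the standard deviations of $\hat H$ and $G$ differ by $O(n^{-4})$. Since $0\le\hat H\le\ln M$, so do their variances. Proposition~\ref{prop:cov} gives
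\begin{equation}
\label{eq:sum}
\Var(G)=\sum_{k=1}^n\frac{W_k}{k!\,(n)_k},\qquad W_k=\sum_{i,j}c_{ij}^k\,d_{k,i}\,d_{k,j},
\end{equation}
where $d_{k,j}=(B_ng_j)^{(k)}(p_j)$. By Eq.~\ref{eq:mean}, $B_ng_j$ is a fixed polynomial in $x$ and $1/n$. Hence the $W_k$ are bounded in $n$ and vanish for $k$ beyond a fixed number. The terms with $k\ge4$ thus add up to $O(n^{-4})$.

For $k\le3$, differentiate the polynomial identity in Eq.~\ref{eq:mean} $k$ times. The value $(T_ng_j)^{(k)}(p_j)$ involves only derivatives of $g_j$ at $p_j$ of order at most $7$, and these agree with the derivatives of $h$. So $d_{k,j}=(T_nh)^{(k)}(p_j)+O(n^{-3})$. From $h''=-1/x$, $h'''=1/x^2$ and $h^{(4)}=-2/x^3$ we get
\begin{equation}
\label{eq:bias}
T_nh(x)=-x\ln x-\frac{1-x}{2n}-\frac1{12n^2}\Big(\frac1x-x\Big).
\end{equation}
Therefore, with a number $\kappa_n$ that is the same for all $j$,
\begin{equation*}
\begin{gathered}
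d_{1,j}=\kappa_n-\ln p_j+\frac1{12n^2p_j^2}+O(n^{-3}),\\
d_{2,j}=-\frac1{p_j}+O(n^{-2}),\qquad d_{3,j}=\frac1{p_j^2}+O(n^{-2}).
\end{gathered}
\end{equation*}

Let $J$ be a random index with $P(J=j)=p_j$. Then $W_1=\Var(d_{1,J})$, so $\kappa_n$ drops out and
\begin{equation*}
W_1=\Var(\ln p_J)-\frac{\Cov(\ln p_J,\,p_J^{-2})}{6n^2}+O(n^{-3})=V-\frac{R}{6n^2}+O(n^{-3}).
\end{equation*}
Next, $c_{ij}=p_ip_j(\delta_{ij}/p_j-1)$, and the sum $\sum_{i,j}p_ip_j(\delta_{ij}/p_j)^l$ equals $1$, $M$, $S$ for $l=1,2,3$. Thus
\begin{equation*}
\begin{split}
W_2&=\sum_{i,j}p_ip_j\Big(\frac{\delta_{ij}}{p_j}-1\Big)^2+O(n^{-2})=M-1+O(n^{-2}),\\
W_3&=\sum_{i,j}p_ip_j\Big(\frac{\delta_{ij}}{p_j}-1\Big)^3+O(n^{-2})=S-3M+2+O(n^{-2}).
\end{split}
\end{equation*}
Inserting $W_1,W_2,W_3$ in Eq.~\ref{eq:sum} gives Eq.~\ref{eq:three}. Finally, $1/(n)_2=n^{-2}+n^{-3}+O(n^{-4})$ and $1/(n)_3=n^{-3}+O(n^{-4})$, so
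\begin{equation*}
\Var(\hat H)=\frac Vn+\frac{M-1}{2n^2}+\frac{-R+3(M-1)+(S-3M+2)}{6n^3}+O(n^{-4}).
\end{equation*}
The last numerator is $S-R-1$, which proves Eq.~\ref{eq:thm1}.

\section{Proof of Theorem 2}
\label{app:thm2}
Give the functions $x\ln^2x$, $\ln x$, $1/x$ and $(\ln x)/x$ the value $0$ at $x=0$. This defines $\hVar$ on all samples. Uniformly over samples, $\hat V=O(1)$, $\hat K=O(\ln n)$, $\hat S=O(n)$ and $\hat R=O(n\ln n)$. So $\hVar$, like $\hat H$, is bounded. The complement of $\Omega$ has probability at most $\sum_j(1-p_j)^n$. Conditioning on $\Omega$ therefore changes $E(\hVar)$ and $\Var(\hat H)$ by exponentially small amounts, and we may work without it.

If $u$ is $h$ or one of the four functions above, Propositions~\ref{prop:mean} and~\ref{prop:poly} give
\begin{equation}
\label{eq:u}
Eu(\hat p_j)=T_nu(p_j)+O(n^{-3}),\qquad \|u(\hat p_j)-u(p_j)\|=O(n^{-1/2}).
\end{equation}
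The second estimate and the Cauchy--Schwarz inequality yield $\Cov(\hat H,\hat S)=O(n^{-1})$. Together with the first estimate, this shows that
\begin{equation}
\label{eq:SR}
E\hat S=S+O(n^{-1}),\qquad E\hat R=R+O(n^{-1}).
\end{equation}

Put $Q=S+M^2-2M$. By Eqs.~\ref{eq:bias} and~\ref{eq:u},
\begin{equation*}
\begin{split}
E\hat H&=H-\frac{M-1}{2n}-\frac{S-1}{12n^2}+O(n^{-3}),\\
E\sum_j\ln\hat p_j&=\sum_j\ln p_j-\frac{S-M}{2n}+O(n^{-2}),
\end{split}
\end{equation*}
and hence
\begin{equation}
\label{eq:K}
E\hat K=K-\frac{Q}{2n}+O(n^{-2}).
\end{equation}

For $u=x\ln^2x$ we have $u''=2(1+\ln x)/x$, $u'''=-2(\ln x)/x^2$ and $u^{(4)}=(4\ln x-2)/x^3$, so
\begin{equation*}
T_nu=u+\frac{(1-x)(1+\ln x)}{n}+\frac1{n^2}\Big[\frac{(1-x^2)\ln x}{6x}-\frac{(1-x)^2}{4x}\Big].
\end{equation*}
By Theorem~\ref{thm:1} and the expansion of $E\hat H$,
\begin{equation*}
E(\hat H^2)=H^2+\frac{V-(M-1)H}{n}+\frac1{n^2}\Big[\frac{M^2-1}{4}-\frac{H(S-1)}{6}\Big]+O(n^{-3}).
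\end{equation*}
Subtracting this from $\sum_jT_nu(p_j)$, we obtain
\begin{equation}
\label{eq:V}
E\hat V=V+\frac{K-V+M-1}{n}+\frac1{n^2}\Big[\frac R6-\frac Q4\Big]+O(n^{-3}).
\end{equation}

Now take expectations in Eq.~\ref{eq:thm2}, using Eqs.~\ref{eq:SR}, \ref{eq:K} and~\ref{eq:V}. The error is $O(n^{-4})$. The coefficient of $n^{-1}$ is $V$. The coefficient of $n^{-2}$ is
\begin{equation*}
(K-V+M-1)+\Big(V-K-\frac{M-1}{2}\Big)=\frac{M-1}{2},
\end{equation*}
and the coefficient of $n^{-3}$ is
\begin{equation*}
\begin{split}
&\Big(\frac R6-\frac Q4\Big)+\Big(K-V+M-1+\frac Q2\Big)\\
&\quad+\Big(V-K-\frac R3-\frac S{12}-\frac{M^2}{4}-\frac M2+\frac56\Big)=\frac{S-R-1}{6}.
\end{split}
\end{equation*}
These are the three coefficients in Eq.~\ref{eq:thm1}, which proves the theorem.
\end{appendices}

\begin{thebibliography}{99}

\bibitem{Hutcheson70}
K.~Hutcheson.
\newblock A test for comparing diversities based on the Shannon formula.
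\newblock {\em Journal of Theoretical Biology}, 29(1):151--154, 1970.

\bibitem{SM}
A.~Shternshis and P.~Mazzarisi.
\newblock Variance of entropy for testing time-varying regimes with an application to meme stocks.
\newblock arXiv:2211.05415, 2022.

\bibitem{Basharin}
G.~P. Basharin.
\newblock On a statistical estimate for the entropy of a sequence of independent random variables.
\newblock {\em Theory of Probability and Its Applications}, 4(3):333--336, 1959.

\bibitem{Harris}
B.~Harris.
\newblock The statistical estimation of entropy in the non-parametric case.
\newblock Technical report, Mathematics Research Center, University of Wisconsin--Madison, 1975.

\bibitem{Bowman}
K.~O. Bowman, K.~Hutcheson, E.~P. Odum, and L.~R. Shenton.
\newblock Comments on the distribution of indices of diversity.
\newblock In {\em Statistical Ecology}, volume~3. Pennsylvania State University Press, 1971.

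\bibitem{Hutcheson74}
K.~Hutcheson and L.~R. Shenton.
\newblock Some moments of an estimate of Shannon's measure of information.
\newblock {\em Communications in Statistics}, 3(1):89--94, 1974.

\bibitem{Merhav}
N.~Merhav and I.~Sason.
\newblock An integral representation of the logarithmic function with applications in information theory.
\newblock arXiv:1912.05812, 2019.

\bibitem{Mesner}
O.~C. Mesner.
\newblock The harmonic entropy estimator: minimax optimality and semiparametric efficiency for infinite alphabets.
\newblock arXiv:2505.20153, 2025.

\bibitem{Aitken}
A.~C. Aitken and H.~T. Gonin.
\newblock On fourfold sampling with and without replacement.
\newblock {\em Proceedings of the Royal Society of Edinburgh}, 55:114--125, 1935.

\bibitem{Hoeffding}
W.~Hoeffding.
\newblock A class of statistics with asymptotically normal distribution.
\newblock {\em Annals of Mathematical Statistics}, 19(3):293--325, 1948.

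\bibitem{Afendras}
G.~Afendras, N.~Papadatos, and V.~Papathanasiou.
\newblock An extended Stein-type covariance identity for the Pearson family with applications to lower variance bounds.
\newblock {\em Bernoulli}, 17(2):507--529, 2011.

\bibitem{Feinsilver}
P.~Feinsilver.
\newblock Krawtchouk--Griffiths systems II: as Bernoulli systems.
\newblock arXiv:1612.00588, 2016.

\bibitem{Bernstein}
S.~N. Bernstein.
\newblock Compl\'ement \`a l'article de E.~Voronovskaya.
\newblock {\em Comptes Rendus de l'Acad\'emie des Sciences de l'URSS}, pages 86--92, 1932.

\bibitem{Miller}
G.~A. Miller.
\newblock Note on the bias of information estimates.
\newblock In {\em Information Theory in Psychology}, pages 95--100. Free Press, 1955.

\bibitem{Paninski}
L.~Paninski.
\newblock Estimation of entropy and mutual information.
\newblock {\em Neural Computation}, 15(6):1191--1253, 2003.

\bibitem{Jiao}
J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman.
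\newblock Maximum likelihood estimation of functionals of discrete distributions.
\newblock arXiv:1406.6959, 2014.

\end{thebibliography}
\end{document}
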